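# Solvability of Vector Equilibrium Problems on All Closed Convex Sets: Necessary Conditions and a Vector Lions–Stampacchia Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which vector equilibrium problems with finitely many criteria, posed in a reflexive Banach space, are solvable on every closed convex set. For a smooth bifunction on a domain with interior and a semicontinuous moving cone, solvability on all bounded closed convex sets forces some scalarization of the linearized operator to be Brezis pseudomonotone at each point. This fails for infinitely many criteria. The condition is also sufficient when the bifunction is cone-convex and its linearization is weak-to-norm continuous. For affine problems with a constant cone, solvability on all closed convex sets and for all right-hand sides is equivalent to a vector coercivity inequality, which can hold even when no scalarization is monotone.

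**2020 Mathematics Subject Classifications:** 90C33, 47J20, 49J40

**Key Words and Phrases:** Vector equilibrium problems, necessary conditions for existence, coercivity condition, pseudomonotone operators, Lions–Stampacchia theorem

## 1. Introduction

Equilibrium problems provide a common language for optimization, games and variational inequalities [4], and their vector versions describe models with several criteria. Existence theorems for them usually combine a coercivity condition with either generalized monotonicity or weak closedness, see e.g. [1, 11, 16]. Much less is known about how far such assumptions are necessary.

Let $X$ be a real reflexive Banach space and $K\subseteq X$ a closed convex set with nonempty interior. Let $C(x)\subseteq\mathbb R^m$, $x\in K$, be convex, solid and pointed cones, not necessarily closed, and let $\Phi:K\times K\to\mathbb R^m$. Given a nonempty closed convex set $H\subseteq K$, we consider the problems of finding $\bar x\in H$ such that

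(GVEP1a) $\quad\Phi(\bar x,y)\notin-\operatorname{int}C(\bar x),\quad\forall y\in H;$

(GVEP1b) $\quad\Phi(\bar x,y)\notin-C(\bar x)\setminus\{0\},\quad\forall y\in H.$

The labels are those of Allevi, Konnov and Rocco [1]. The solution sets are denoted by $S_H^{1a}$ and $S_H^{1b}$, so that $S_H^{1b}\subseteq S_H^{1a}$.

**Remark 1.** *For a set-valued bifunction $\{\Phi_1,\dots,\Phi_k\}$, problem (GVEP1a) of [1] is the problem above for $(\Phi_1,\dots,\Phi_k)$ and the cones $C(x)^k$. Hence finitely many smooth branches are also covered.*

Theorem 3 of [1] takes as a hypothesis that $S^{1a}_H\ne\emptyset$ for all bounded $H$, and passes to unbounded sets by means of the coercivity condition of [10]. Which problems satisfy this hypothesis, and how much coercivity is really needed? The closest earlier result is due to Ernst and Théra [8]. They proved that a linear scalar variational inequality in a Hilbert space is solvable on all bounded closed convex sets if and only if its operator is pseudomonotone in the sense of Brezis [5].

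With several criteria one could expect a different answer. A point is a solution as soon as the criteria conflict there, and conflict among infinitely many criteria can replace compactness altogether (Example 2). Our first purpose is to show that finitely many smooth criteria cannot do this: at every point, some scalarization must have a pseudomonotone linearization (Theorem 2).

Our second purpose is to find the exact vector counterpart of the Lions–Stampacchia theorem [13]. For the cone $\mathbb R^m_+$, the affine problem defined by bilinear forms $A_1,\dots,A_m$ is solvable on all closed convex sets, for all right-hand sides, if and only if
$$\max_iA_i(x,x)\ge\alpha\|x\|^2\quad\text{for some }\alpha>0\text{ and all }x\in X$$
(Theorem 4). Finally, Theorem 3 of [1] needs a restriction in infinite dimensions, and we identify the sets on which it is valid (Proposition 1).

## 2. Preliminaries

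Weak convergence is denoted by $\rightharpoonup$. The following two assumptions are made throughout Sections 2–4.

**(A1)** *If $x_n\rightharpoonup x$ in $K$ and $w_n\to w\in\operatorname{int}C(x)$, then $w_n\in\operatorname{int}C(x_n)$ for large $n$.*

**(A2)** *There is a $C^1$ map $F$ from a neighbourhood of $K$ to $L(X,\mathbb R^m)$ such that, for each $x\in K$, $\Phi(x,x)=0$ and $\Phi(x,y)=F(x)(y-x)+o(\|y-x\|)$ as $y\to x$.*

Assumption (A1) is automatic for a constant cone. The next two assumptions are used only where stated.

**(A3)** *$\Phi(x,\cdot)$ is $C(x)$-convex for each $x\in K$.*

**(A4)** *If $x_n\rightharpoonup x$ in $K$, then $DF(x_n)\to DF(x)$ in norm.*

By (A3), $\Phi(x,y)-F(x)(y-x)\in\operatorname{cl}C(x)$. Assumption (A4) holds, for instance, if $F(x)=F_0x+N(Tx)$ with $F_0$ bounded and linear, $T$ compact and linear, and $N$ of class $C^1$.

**Definition 1.** *Put $A_x(u,v)=(DF(x)u)v$. Let $\Sigma(x)\subseteq\mathbb R^m$ be the set of all limits of sequences $A_x(u_n,u_n)$ with $u_n\rightharpoonup0$, and let*
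$$\Lambda(x)=\{\lambda\in\mathbb R^m:\ |\lambda|=1,\ \lambda\cdot w\ge0\ \text{ for all }w\in C(x)\cup\Sigma(x)\}.$$

Thus $\Lambda(x)$ consists of the unit vectors of the dual cone $C(x)^*$ such that $\liminf\lambda\cdot A_x(u_n,u_n)\ge0$ whenever $u_n\rightharpoonup0$. This is Brezis pseudomonotonicity of the linear operator $\lambda\cdot DF(x)$. In a Hilbert space it means, by the spectral theorem, that this operator is monotone plus compact. The central condition of the paper is

**(M)** *$\Lambda(x)\neq\emptyset$ for every $x\in K$.*

Part (i) of the next lemma rests on the familiar convexity of joint essential numerical ranges, cf. [12].

**Lemma 1.** *(i) For $p\in\mathbb R^m$, the set $p+\Sigma(x)$ misses $-\operatorname{int}C(x)$ if and only if $\lambda\cdot p\ge0$ for some $\lambda\in\Lambda(x)$.*

*(ii) If $x_n\rightharpoonup x$ in $K$, $DF(x_n)\to DF(x)$ and $\Lambda(x_n)\ni\lambda_n\to\lambda$, then $\lambda\in\Lambda(x)$.*

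*Proof.* Given weakly null sequences $(u_n)$ and $(v_n)$, replace $(v_n)$ by a subsequence so that $A_x(u_n,v_n)\to0$ and $A_x(v_n,u_n)\to0$. Considering $u_n+v_n$ shows that the cone $\Sigma(x)$ is convex, and (i) follows by separation.

In (ii), assumption (A1) gives $\lambda\in C(x)^*$. If $u_k\rightharpoonup0$, then
$$\liminf_k\lambda\cdot A_x(u_k,u_k)\ge-\|\lambda\cdot A_x-\lambda_n\cdot A_{x_n}\|\sup_k\|u_k\|^2,$$
and the right-hand side tends to zero. □

**Lemma 2.** *Let $A:X\times X\to\mathbb R^m$ be bounded and bilinear, and let $Z$ be a closed subspace of finite codimension. Given countably many weakly null sequences, we can pass to subsequences and perturb them by norm-null sequences so that all their terms lie in $Z$ and $A(v,v')=0$ for any two terms with different indices.*

*Proof.* Choose the terms one at a time, returning to each sequence infinitely often. At each step, the conditions $v\in Z$ and $A(v,v')=A(v',v)=0$ for all earlier $v'$ define a closed subspace of finite codimension. The distance from a weakly null sequence to such a subspace tends to zero. □

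We use Ky Fan's lemma [9] in the form of [1, Lemma 1]. Let $B$ be nonempty, compact and convex, and let $P(x)\subseteq B\setminus\{x\}$ be convex for each $x\in B$. If all the sets $\{x:y\notin P(x)\}$ are closed, then some $P(x)$ is empty.

**Theorem 1.** *Assume (A3) and (A4). Let $H\subseteq K$ be closed and convex, $z\in H$ and $\varrho>0$. Put $\Lambda'(x)=\Lambda(x)$ if $\|x-z\|\le\varrho$, and*
$$\Lambda'(x)=\{\lambda\in\Lambda(x):\lambda\cdot F(x)(z-x)\le0\}$$
*otherwise. If $\Lambda'(x)\ne\emptyset$ for all $x\in H$, then $S^{1a}_H\neq\emptyset$.*

*Proof.* If $x_n\rightharpoonup x$ in $K$, then (A4) gives $\sup_{t\in[0,1]}\|DF(x+t(x_n-x))-DF(x)\|\to0$. Hence, for each $y$,
$$F(x_n)(y-x_n)=F(x)(y-x)-A_x(x_n-x,x_n-x)+o(1).\tag{1}$$
By (1) and Lemma 1(ii), the sets
$$T(y)=\{x\in H:\ \|x-z\|\le\varrho+1,\ \lambda\cdot F(x)(y-x)\ge0\text{ for some }\lambda\in\Lambda(x)\}$$
are weakly sequentially closed. By the Eberlein–Šmulian theorem they are weakly compact. By (A3), a point common to all $T(y)$, $y\in H$, belongs to $S_H^{1a}$. It remains to check the finite intersection property.

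Given $y_1,\dots,y_n\in H$, let $B$ be the set of $x\in\operatorname{conv}\{z,y_1,\dots,y_n\}$ with $\|x-z\|\le\varrho+1$. On $B$ the map $\Lambda'$ has closed graph. Ky Fan's lemma, applied to
$$P(x)=\{y\in B:\lambda\cdot F(x)(y-x)<0\text{ for all }\lambda\in\Lambda'(x)\},$$
gives $x\in B$ with $P(x)=\emptyset$.

Fix $i$ and a small $t>0$. If $\|x-z\|\le\varrho$, test with $x+t(y_i-x)\in B$. Otherwise test with $z+t(y_i-z)\in B$ and use $\lambda\cdot F(x)(z-x)\le0$, as in [1, Lemma 2]. In both cases $x\in T(y_i)$. □

We also need the Whitney extension theorem in Hilbert space, due to Wells [17] (see also [2]). Let $g:M\to\mathbb R^k$ and $V:M\to L(\ell^2,\mathbb R^k)$ be given on a set $M\subseteq\ell^2$, and suppose that, for all $\xi,\xi'\in M$,
$$\|V(\xi')-V(\xi)\|\le\kappa\|\xi'-\xi\|_2,\qquad|g(\xi')-g(\xi)-V(\xi)(\xi'-\xi)|\le\kappa\|\xi'-\xi\|_2^2.\tag{2}$$
Then $g$ has a $C^1$ extension to $\ell^2$ such that $Dg=V$ on $M$ and $Dg$ is $c_k\kappa$-Lipschitz, where $c_k$ depends only on $k$.

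## 3. Necessary Conditions for (GVEP1a)

This section proves that solvability on all bounded sets implies (M). When (M) fails, we must build a single set on which all scalarizations are unsolvable. If one of them is a gradient, it has approximate solutions on every such set by Ekeland's principle [7], so there is no uniform margin to absorb the discrepancies between the criteria.

We therefore construct a model whose almost stationary points concentrate along two polygonal rays (Lemma 3). We then embed it so that the discrepancies can be cancelled exactly on these rays (Lemma 4).

The coordinates in $\ell^1$ and $\ell^2$ are indexed by $I=\{*,0,1,2,\dots\}$, with unit vectors $e_i$. Write $\xi=(r,\rho_0,\rho_1,\dots)$ and put
$$D=\Big\{\xi:\ \rho_j\ge0,\ \sum_j\rho_j\le r\le1\Big\},\qquad Q=\{\xi:\|\xi\|_1\le2\}.$$
The set $D\subseteq Q$ is convex and closed in $\ell^2$. The leading term of the function constructed below is of Motzkin–Straus type [14].

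**Lemma 3.** *There are a continuous quadratic polynomial $f$ on $\ell^2$ with $\|D^2f\|\le1/2$, a constant $c>0$, and two polygonal rays $M_1,M_2\subseteq D$ with the following properties.*

*(i) The $j$-th edge of $M_l$, $j\ge1$, joins $o_l+\gamma_le_j$ to $o_l+\gamma_le_{j+1}$, where $0<\gamma_l\le1$ and $o_1\ne o_2$ lie in $\operatorname{span}\{e_*,e_0\}$. On this edge $f=f_l+O(2^{-j})$, with $f_l$ constant.*

*(ii) For each $\xi\in D$ there is a finitely supported $v=v(\xi)$ with $\|v\|_1\le2$ and $\xi+tv\in D$ for small $t>0$, such that one of the following holds:*

- *$Df(\xi)v\ge c$;*
- *for some $j$ and some point $\xi'$ on the $j$-th edge of $M_1$ or $M_2$, we have $v\in\operatorname{span}\{e_*,e_0,e_j,e_{j+1}\}$ and $Df(\xi)v>c\|\xi-\xi'\|_1$.*

*Proof.* Put $\rho_{-1}=0$, $\omega_j=\rho_{j-1}+\rho_j+\rho_{j+1}$ and $\tau=\sum_j2^{-j}\rho_j$. Define
$$8f(\xi)=\tfrac12\sum_j\rho_j\omega_j-0.45\,r^2+0.01\,(\tfrac12-r)\,\tau.$$
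The Hessian of the right-hand side has norm less than $4$.

Regard $\xi\in D$ as a unit mass, of which $\rho_j$ is at position $j$, $r-\sum\rho_j$ is at a position $\infty$, and $1-r$ is idle. Moving mass from an occupied position to another position gives a feasible direction $v$ with $\|v\|_1\le2$. Its *gain* $8Df(\xi)v$ is the payoff of the new position minus that of the old one. The payoffs are $0$ for the idle position and
$$p_\infty=-0.9r-0.01\tau,\qquad p_j=\omega_j+\beta_j+p_\infty,\qquad\text{where }\beta_j=0.01(\tfrac12-r)2^{-j}.$$
Note that $-0.91r\le p_\infty\le-0.9r$.

Let $\varepsilon_0=10^{-5}$. If some move gains at least $\varepsilon_0$, the first alternative holds. So assume that no move does.

Then $r\ge1/400$, since otherwise there is idle mass and $p_0\ge0.005-0.92r>\varepsilon_0$. Hence $\lim p_j=p_\infty<-\varepsilon_0$. Therefore $\infty$ is unoccupied, only finitely many positions $j$ are occupied, and
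$$\omega_j+\beta_j>0.9r-\varepsilon_0\quad\text{whenever }\rho_j>0.\tag{3}$$

*Case 1: $r\ge1/4$.* Here $|\beta_j|\le0.01r$, so $\omega_j>r/2$ for occupied $j$. Two occupied indices thus differ by at most $2$. Let $i$ be the first one. Then $\omega_{i+1}=r$ and $p_{i+1}\ge0.08r>\varepsilon_0$, so no mass is idle and $r=1$.

The move from $i$ to $i+1$ gains $\varepsilon=\rho_{i+2}+2^{-i}/400>0$. Since $\varepsilon<\varepsilon_0$, we have $i\ge1$. Take $o_1=e_*$ and $\gamma_1=1$. The $\ell^1$-distance from $\xi$ to the $i$-th edge of $M_1$ is at most $2\rho_{i+2}<2\varepsilon$, which gives the second alternative.

*Case 2: $r<1/4$.* Now $\beta_j\ge2^{-j}/400$, and $p_j<\varepsilon_0$ for all $j$ because there is idle mass. Let $n$ be the last occupied index. If $n=0$, then $p_0\ge\beta_0>\varepsilon_0$, which is impossible. The move from $n$ to $n-1$ gains
$$\varepsilon_1=\rho_{n-2}+\beta_n\in\,]0,\varepsilon_0[,$$
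whence $n\ge8$. By (3), $\gamma:=\rho_{n-1}+\rho_n>0.9r-2\varepsilon_0$.

Suppose that some $j\in[1,n-3]$ is occupied, and take the largest such $j$. Then $\omega_j\le r-\gamma<0.1r+2\varepsilon_0$. Moreover $\beta_j<8\varepsilon_0$. Indeed, either $j=n-3$ and $\beta_j=8\beta_n$, or $\rho_{j+1}=0$ and the move from $j$ to $j-1$ gains at least $\beta_j$. Now (3) gives $0.8r<11\varepsilon_0$, a contradiction.

Thus only the indices $0,n-2,n-1,n$ can be occupied. From $p_n<\varepsilon_0$ we get $\gamma<0.91r+\varepsilon_0$, so $\rho_0>0.09r-2\varepsilon_0>0$. Mass can therefore move in both directions between the idle position and either $0$ or $n$. Consequently some feasible $v\in\operatorname{span}\{e_*,e_0,e_{n-1},e_n\}$ gains
$$\varepsilon=\max\{\varepsilon_1,|p_0|,|p_n|\}>0.$$
Since $\rho_{n-2}$ and $2^{-n}$ are $O(\varepsilon)$, the equations
$$r=\rho_0+\gamma,\qquad\gamma=0.9r+0.01\rho_0,\qquad\gamma=\rho_0+0.01(\tfrac12-r)$$
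hold up to $O(\varepsilon)$. This linear system has the unique solution $\bar\rho_0=0.005/8.201$, $\bar\gamma=9.1\bar\rho_0$, $\bar r=10.1\bar\rho_0$. Take $o_2=\bar re_*+\bar\rho_0e_0$ and $\gamma_2=\bar\gamma$. Then $\xi$ is within $\ell^1$-distance $O(\varepsilon)$ of the $(n-1)$-th edge of $M_2$. This proves (ii) for a small absolute constant $c$.

Finally, on the edges of $M_l$ with $j\ge2$, the quantities $r$, $\rho_0$ and $\sum_i\rho_i\omega_i$ are constant, and $\tau=\rho_0+O(2^{-j})$. This gives (i). □

In the next lemma $Y_0$ is a Euclidean space and $w\in Y_0$ is fixed. The constants in $O(\cdot)$ depend only on $Y_0$ and $w$. Ramsey's theorem is used as in the construction of spreading models [6].

**Lemma 4.** *Let $\kappa>0$ be small, and let $a:Q\times Y_0\to L(\ell^1,Y_0)$ be bounded by $\kappa$ and $\kappa$-Lipschitz, where $Q$ carries the $\ell^1$-norm. Then there are an injection $\pi:I\to I$, with associated isometry $Pe_i=e_{\pi(i)}$, and a $C^1$ map $g:\ell^2\to Y_0$, such that $g=O(\kappa)$ on $D$, $Dg$ is $O(\kappa)$-Lipschitz, and*
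$$\big|Dg(\xi)v-a\big(P\xi,\,g(\xi)+f(\xi)w\big)Pv\big|\le O(\kappa)\,Df(\xi)v\tag{4}$$
*for all $\xi\in D$ and $v=v(\xi)$.*

*Proof. Step 1: ordering the coordinates.* For $l=1,2$ and distinct $n,n'\ge1$, let $T^l_{n,n'}:Y_0\to Y_0$ be the solution map of the differential equation
$$dg=a(\xi,g+f_lw)\,d\xi$$
along the segment from $o_l+\gamma_le_n$ to $o_l+\gamma_le_{n'}$. These maps move points by at most $2\kappa$, are $2$-Lipschitz, and satisfy $T^l_{n',n}=(T^l_{n,n'})^{-1}$. Their restrictions to the unit ball form a totally bounded family in the uniform norm.

Ramsey's theorem and a diagonal argument give $n_1<n_2<\cdots$ such that, for each $l$ and $p$, all the maps $T^l_{n_i,n_j}$ with $p\le i<j$ are within $\kappa2^{-p}$ of one another on the unit ball. Let $\pi$ fix $*$ and $0$, and let $\pi(1),\pi(2),\dots$ be the zigzag sequence
$$n_1,\ n_3,\ n_2,\ n_5,\ n_4,\ n_7,\ n_6,\ \dots$$
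Transport over the $p$-th pair of consecutive edges is then $\widetilde T^{-1}T$, where $T=T^l_{\pi(2p-1),\pi(2p)}$ and $\widetilde T=T^l_{\pi(2p+1),\pi(2p)}$. Both belong to the family just described, so
$$|\widetilde T^{-1}Tg-g|\le2|Tg-\widetilde Tg|\le2\kappa2^{-p}\qquad(|g|\le1).\tag{5}$$

*Step 2: integration along the rays.* Put $\tilde a(\xi,z)=a(P\xi,z)P$. Define $g$ on $M=M_1\cup M_2$ by solving
$$dg=\tilde a(\xi,g+f(\xi)w)\,d\xi$$
along each ray, starting from $g=0$. By (5), Lemma 3(i) and Gronwall's inequality, the net change of $g$ over the $p$-th pair of edges is $O(\kappa2^{-p})$, as long as $|g|\le1$. These changes are summable, so by induction $g=O(\kappa)$ on all of $M$.

*Step 3: extension.* Write $\xi\in M_l$ as $o_l+\gamma_l\sum_{j\ge1}\theta_je_j$, and put $\theta_0=0$. Let $\chi_*=\chi_0=1$ and $\chi_n=\theta_{n-1}+\theta_n+\theta_{n+1}$ for $n\geq1$. Define
$$V(\xi)e_i=\chi_i\,\tilde a(\xi,g(\xi)+f(\xi)w)e_i,\qquad i\in I.$$
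On each edge at most six columns of $V$ are nonzero. Hence $V$, as a map into $L(\ell^2,Y_0)$, is $O(\kappa)$ and is $O(\kappa)$-Lipschitz along the rays. Since $\chi_j=\chi_{j+1}=1$ on the $j$-th edge, we have $dg=V\,d\xi$ along the rays.

Two points on the same edge or on adjacent edges are joined in $M$ by an arc of at most twice their distance. Integration along this arc gives (2) with constant $O(\kappa)$. Any other two points of $M$ are at least a fixed positive distance apart, and for them (2) follows from $g,V=O(\kappa)$. Extend $g$ by Wells' theorem. Since $D$ is bounded, $g$ and $Dg$ are $O(\kappa)$ on $D$.

For fixed $v$ with $\|v\|_1\le2$, the expression inside the norm in (4) is $O(\kappa)$ on $D$, and it is $O(\kappa)$-Lipschitz in $\xi$ for the $\ell^1$-norm. In the second alternative of Lemma 3(ii) it vanishes at $\xi'$. So (4) holds in both alternatives. □

We can now prove the main result of this section. It requires neither (A3) nor (A4).

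**Theorem 2.** *Assume (A1) and (A2). If $S^{1a}_H\ne\emptyset$ for every nonempty, closed, convex and bounded set $H\subseteq K$, then (M) holds.*

*Proof.* Suppose that (M) fails. By Lemma 1(ii) and the density of $\operatorname{int}K$ in $K$, the set of $x\in\operatorname{int}K$ with $\Lambda(x)=\emptyset$ is nonempty and open. Choose a point $x_0$ of this set at which the rank of $F$ is largest. The rank is then constant near $x_0$. By Lemma 1(i), there are $u_n\rightharpoonup0$ and $w\in\operatorname{int}C(x_0)$ with $A_{x_0}(u_n,u_n)\to-w$.

*Step 1: removing dependent criteria.* Let $Y_0$ be the range of $F(x_0)$, and choose a linear map $R:Y_0\to X$ with $F(x_0)R=-\mathrm{id}$. For $x$ near $x_0$, the map $L(x)=-F(x)R$ is injective and, by constancy of the rank, has the same range as $F(x)$. Hence $G=-(L^{\mathsf T}L)^{-1}L^{\mathsf T}F$ is a $C^1$ map into $L(X,Y_0)$ with
$$F(x)=-L(x)G(x),\qquad G(x)R=\mathrm{id}.$$
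Differentiate the first identity at $x_0$. Since $L(x_0)$ is the inclusion and $G(x_0)u_n\to0$, we obtain $(DG(x_0)u_n)u_n\to w$. In particular $w\in Y_0$.

Let $\Gamma\subseteq Y_0$ be the closed convex cone generated by a small closed ball around $w$. By (A1), there is a neighbourhood $N\subseteq K$ of $x_0$ such that
$$x\in N,\quad G(x)d\in\Gamma\setminus\{0\}\quad\Longrightarrow\quad F(x)d\in-\operatorname{int}C(x).\tag{6}$$

*Step 2: rescaling.* Fix a small $\kappa>0$. Lemma 2 gives a weakly null family $(v_i)_{i\in I}$ in $\ker G(x_0)$ such that the operator $U:\ell^1\to X$, $Ue_i=v_i$, satisfies
$$|(DG(x_0)U\xi)U\xi'-\langle\xi,\xi'\rangle w|\le\tfrac\kappa8\|\xi\|_1\|\xi'\|_1.$$
For $\delta>0$ put
$$\Theta(\xi,z)=x_0+\delta U\xi+\delta^2R\big(z-\tfrac12\|\xi\|_2^2\,w\big),$$
$$a(\xi,z)\xi'=\langle\xi,\xi'\rangle w-\delta^{-1}G(\Theta(\xi,z))U\xi'.$$
Then
$$\delta^{-2}G(\Theta(\xi,z))\,D\Theta(\xi,z)(\xi',z')=z'-a(\xi,z)\xi'.\tag{7}$$
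As $\delta\to0$, the map $\delta^{-1}G(\Theta)U$ converges to $(DG(x_0)U\xi)U$, together with its first derivatives, uniformly on bounded sets. So for small $\delta$ the map $a$ is bounded by $\kappa$ and $\kappa$-Lipschitz for $\xi\in Q$ and $|z|\le1+|w|\sup_D|f|$. Redefine it for other $z$ by projecting $z$ onto this ball.

Lemma 4 now provides $P$ and $g$. For small $\kappa$, the point $g+fw$ stays in that ball on $D$. Replacing $U$ by $UP$, we may assume that $P$ is the identity.

*Step 3: the set $H$.* Let
$$h(\xi)=\big(\tfrac12\|\xi\|_2^2-f(\xi)\big)w-g(\xi).$$
On $D$ we have $|h|\le c_1$, with $c_1$ independent of small $\kappa$ and $\delta$. For $t\in[0,1]$,
$$th(\xi)+(1-t)h(\xi')-h(t\xi+(1-t)\xi')=t(1-t)\|\xi-\xi'\|_2^2\,\big(\theta w+O(\kappa)\big)$$
with $\theta\in[\frac14,\frac34]$. For small $\kappa$ this vector lies in $\Gamma$. Therefore
$$E=\{(\xi,s)\in D\times Y_0:\ s-h(\xi)\in\Gamma,\ |s|\le c_1\}$$
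is convex. It is also nonempty, closed and bounded, hence weakly compact in $\ell^2\times Y_0$.

Since $(v_i)$ is weakly null and $D$ is bounded in $\ell^1$, the map $U$ is continuous on $D$ for the weak topologies of $\ell^2$ and $X$. Thus
$$H=\{x_0+\delta U\xi-\delta^2Rs:\ (\xi,s)\in E\}$$
is convex and weakly compact. We may assume that $\delta$ was chosen so small that $H\subseteq N$. The set $H$ contains the points
$$\Psi(\xi)=\Theta(\xi,g(\xi)+f(\xi)w)=x_0+\delta U\xi-\delta^2Rh(\xi),\qquad\xi\in D.$$

*Step 4: there is no solution.* Let $x\in H$ correspond to $(\xi,s)\in E$. If $s\ne h(\xi)$, the segment from $x$ to $\Psi(\xi)$ lies in $H$, and its direction $d=\Psi(\xi)-x$ satisfies
$$G(x)d=\delta^2(s-h(\xi))\in\Gamma\setminus\{0\}.$$
If $s=h(\xi)$, let $v=v(\xi)$ and let $d$ be the initial velocity of the curve $t\mapsto\Psi(\xi+tv)\in H$. By (7) and (4),
$$G(x)d=\delta^2\,(Df(\xi)v)\,\big(w+O(\kappa)\big)\in\Gamma\setminus\{0\},$$
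because $Df(\xi)v>0$.

In both cases we have a curve $x(t)$ in $H$ starting at $x$ with velocity $d$. By (6) and (A2), $\Phi(x,x(t))=tF(x)d+o(t)\in-\operatorname{int}C(x)$ for small $t>0$. Hence $S_H^{1a}=\emptyset$, a contradiction. □

**Corollary 1.** *Under (A1)–(A4), $S^{1a}_H\neq\emptyset$ for every nonempty, closed, convex and bounded $H\subseteq K$ if and only if (M) holds.*

*Proof.* Combine Theorem 2 with Theorem 1, taking $\varrho>\operatorname{diam}H$. □

Without (A4), condition (M) still has an exact meaning in terms of regularized problems.

**Corollary 2.** *Let $X$ be a Hilbert space, $C$ a constant cone and $w\in\operatorname{int}C$, and assume (A2) and (A3). Then (M) holds if and only if, for each $\varepsilon>0$, every point of $K$ is the centre of a closed ball $B$ such that (GVEP1a) for $\Phi(x,y)+\varepsilon\langle x,y-x\rangle w$ is solvable on all nonempty closed convex subsets of $K\cap B$.*

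*Proof.* Let $\lambda\in\Lambda(x_0)$. On a small ball around $x_0$, the operator $\lambda\cdot F$ differs from its linearization by a map with Lipschitz constant at most $\varepsilon\lambda\cdot w$. There $\lambda\cdot F+\varepsilon(\lambda\cdot w)\,\mathrm{id}$ is the sum of a monotone Lipschitz map and a compact linear map, so it is bounded and pseudomonotone. By Brezis' theorem [5] (see [16]), its variational inequality is solvable on every nonempty closed convex subset of the ball. By (A3), these solutions solve the regularized vector problem.

Conversely, Theorem 2 applied on $K\cap B$ gives unit vectors $\lambda_\varepsilon\in C^*$ for which $\lambda_\varepsilon\cdot DF(x_0)+\varepsilon(\lambda_\varepsilon\cdot w)\,\mathrm{id}$ is pseudomonotone. Any cluster point of $\lambda_\varepsilon$ as $\varepsilon\to0$ lies in $\Lambda(x_0)$. □

## 4. Existence Results for (GVEP1a) and (GVEP1b) on Unbounded Sets

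In this section $K=X$. We first show that, under (A3) and (A4), the following coercivity condition yields existence without any further monotonicity or closedness hypothesis. We then find the exact condition for affine problems.

**(G0)** *There are $z\in X$ and $\varrho>0$ such that $F(x)(z-x)\notin\operatorname{int}C(x)$ for all $x\in X$ with $\|x-z\|>\varrho$.*

**Remark 2.** *Under (A3), it suffices that $\Phi(x,z)\notin\operatorname{int}C(x)$ for these $x$. For $C=\mathbb R^m_+$, this asks $z$ to be no worse than $x$ in one criterion, which may depend on $x$. The requirement $\Phi(x,z)\in-C(x)$ in [1] asks this of all criteria, although there $z$ may depend on $x$.*

**Theorem 3.** *Let $K=X$, and assume (A1)–(A4) and (G0). Then $S^{1a}_H\ne\emptyset$ for every closed convex set $H$ containing $z$.*

*Proof.* Fix $x\in X$ and put $p=F(x)(x-z)$. Let $u_n\rightharpoonup0$ and $A_x(u_n,u_n)\to\sigma$. By (1),
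$$F(x+u_n)(x+u_n-z)\to p+\sigma.$$
Hence (G0) and (A1) give
$$p+\sigma\notin-\operatorname{int}C(x),\quad\text{provided that }\|x+u_n-z\|>\varrho\text{ for large }n.\tag{8}$$
If $\|x-z\|>\varrho$, the proviso always holds, and Lemma 1(i) gives $\Lambda'(x)\neq\emptyset$.

For arbitrary $x$, suppose that $\sigma\in-\operatorname{int}C(x)$. Then $\liminf\|u_n\|>0$. Replacing $u_n$ by $tu_n$, and thus $\sigma$ by $t^2\sigma$, contradicts (8) for large $t$. So $\Lambda(x)\ne\emptyset$ for all $x$, and Theorem 1 applies. □

From now on in this section the cone $C$ is constant and
$$\Phi(x,y)=A(x,y-x)-b(y-x),\tag{9}$$
where $A:X\times X\to\mathbb R^m$ is bounded and bilinear and $b\in L(X,\mathbb R^m)$. Assumptions (A1)–(A4) hold, and $\Sigma=\Sigma(x)$ does not depend on $x$. For the converse we need one set that excludes all non-pseudomonotone scalarizations.

**Lemma 5.** *Every closed subspace $Z$ of finite codimension contains a nonempty, convex, weakly compact set $H_0$ with the following property. If $\lambda\in\mathbb R^m$ and $u\in H_0$ satisfy $\lambda\cdot A(u,u'-u)\ge0$ for all $u'\in H_0$, then $\lambda\cdot\sigma\geq0$ for all $\sigma\in\Sigma$.*

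*Proof.* If $\Sigma=\{0\}$, take $H_0=\{0\}$. Otherwise enumerate the closed balls $B_k$ whose centres $\sigma_k$ lie in a countable dense subset of $\Sigma\setminus\{0\}$ and whose radii are rational numbers in $]0,|\sigma_k|[$. Let $C_k$ be the cone generated by $-B_k$.

By Lemma 2, there are closed subspaces $X_k\subseteq Z$ with $A(X_k,X_{k'})=\{0\}$ for $k\ne k'$, such that $X_k$ contains a weakly null sequence along which $A(u_n,u_n)\to\sigma_k$. Since $\sigma_k\in-\operatorname{int}C_k$, condition (M) fails for $A$ on $X_k$ with the cone $C_k$.

Theorem 2 gives a nonempty, convex, weakly compact set $H_k\subseteq X_k$ in which every $x$ has a $y$ with $A(x,y-x)\in-\operatorname{int}C_k$. By homogeneity we may assume that $H_k$ lies in the ball of radius $2^{-k}$. Then $H_0=\{\sum_kx_k:x_k\in H_k\}$ is convex and weakly compact.

If $\lambda$ is negative somewhere on $\Sigma$, it is negative on some $B_k$. Given $u=\sum_i x_i\in H_0$, replace $x_k$ by the corresponding $y\in H_k$ to obtain $u'$. Then $\lambda\cdot A(u,u'-u)=\lambda\cdot A(x_k,y-x_k)<0$. □

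**Theorem 4.** *Let $C\subseteq\mathbb R^m$ be a convex, solid and pointed cone. For problem (9), the following are equivalent:*

*(a) $S^{1a}_H\ne\emptyset$ for every $b$ and every nonempty closed convex $H\subseteq X$;*

*(b) there is $\alpha>0$ such that $\operatorname{dist}(A(x,x),-C)\ge\alpha\|x\|^2$ for all $x\in X$.*

*If $\operatorname{cl}C$ is pointed, they are also equivalent to:*

*(c) $S^{1b}_H\ne\emptyset$ for every $b$ and every nonempty closed convex $H\subseteq X$.*

*Proof.* Assume (b) and let $z\in H$. For large $\|x\|$ we have $F(x)(x-z)=A(x,x)+O(\|x\|)\notin-C$. Thus (G0) holds, and Theorem 3 gives (a).

Now suppose that (b) fails. Then there are unit vectors $x_n\rightharpoonup d$ with $A(x_n,x_n)\to\sigma\in-\operatorname{cl}C$. Fix $w\in\operatorname{int}C$.

*Case 1: $d\neq0$.* We have $\sigma=A(d,d)+\sigma'$ with $\sigma'\in\Sigma$. Choose $\varphi\in X^*$ with $\varphi(d)=1$, and apply Lemma 5 to
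$$Z=\{u:\ \varphi(u)=0,\ A(d,u)=A(u,d)=0\}.$$
Put $H=\mathbb R_+d+H_0$ and $b=\varphi(\cdot)w$. The set $H$ is closed and convex.

Suppose that $x=td+u\in S^{1a}_H$, with $t\ge0$ and $u\in H_0$. By separation, some $\lambda\in C^*\setminus\{0\}$ satisfies $\lambda\cdot\Phi(x,y)\ge0$ for all $y\in H$. Taking $y=td+u'$ with $u'\in H_0$, we obtain $\lambda\cdot\sigma'\ge0$ from Lemma 5. Hence $\lambda\cdot A(d,d)\le0$. But then
$$\lambda\cdot\Phi(x,x+d)=t\,\lambda\cdot A(d,d)-\lambda\cdot w<0,$$
a contradiction.

*Case 2: $d=0$.* A weakly null sequence bounded away from zero has a basic subsequence [3]. Using also Lemma 2, we may assume that $(x_n)$ is basic, $\|x_n\|\to1$, $A(x_n,x_k)=0$ for $n\ne k$, and $|A(x_k,x_k)-\sigma|\le4^{-k}$. Let $\varphi_k\in X^*$ be uniformly bounded extensions of the coefficient functionals. Put
$$H=\{x\in\overline{\operatorname{span}}\{x_n\}:\ \varphi_k(x)\ge0\ \text{ for all }k\},\qquad b=\sum_k2^{-k}\varphi_k(\cdot)\,w.$$
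For each $x\in H$ and all large $k$,
$$\Phi(x,x+x_k)=\varphi_k(x)\sigma-2^{-k}\big(w+O(2^{-k})\big)\in-\operatorname{int}C.$$
So $S_H^{1a}=\emptyset$. This proves that (a) implies (b).

Clearly (c) implies (a). Finally, assume (b) and let $\operatorname{cl}C$ be pointed. Let $C_\varepsilon$ be the cone generated by the closed $\varepsilon$-neighbourhood of a compact convex base of $\operatorname{cl}C$. For small $\varepsilon>0$ it is closed, convex and pointed, and $C\setminus\{0\}\subseteq\operatorname{int}C_\varepsilon$.

The compact set $\operatorname{cl}\{A(x,x):\|x\|=1\}$ misses $-\operatorname{cl}C$, so it misses $-C_\varepsilon$ for small $\varepsilon$. Thus (b), and hence (a), holds for $C_\varepsilon$. This gives (c) for $C$. □

**Remark 3.** *For $m=1$, the implication (b)⇒(a) is the classical theorem of [13]. Related set-valued versions of the Lax–Milgram theorem, concerning equations on the whole space, were studied by Saint Raymond [15].*

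## 5. Applications and Examples

We begin by showing that Theorem 4 cannot be obtained by applying the scalar theorem to a fixed scalarization.

**Example 1.** *Let $X=\mathbb C\times\ell^2$, regarded as a real Hilbert space, $C=\mathbb R^3_+$ and $\zeta=e^{2\pi i/3}$. Define symmetric bilinear forms by*
$$A_k(x,x)=\operatorname{Re}(\zeta^kz^2)-\tfrac14|z|^2+\|u\|^2,\qquad x=(z,u),\quad k=1,2,3.$$
*Since $\max_k\operatorname{Re}(\zeta^kz^2)\ge|z|^2/2$, condition (b) holds. So (GVEP1b) is solvable on every nonempty closed convex set, for every $b$.*

*On the other hand, for $\lambda\in\mathbb R^3_+\setminus\{0\}$ the form $\lambda\cdot A$ has negative trace on $\mathbb C\times\{0\}$. Hence $\lambda\cdot A(d,d)<0$ for some $d$. The scalarized problem with $b=0$ is therefore not monotone, and it has no solution on $\{td:t\ge1\}$.*

Next, the finiteness of the number of criteria cannot be dropped from Theorem 2.

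**Example 2.** *Let $X=\ell^2$, and order $\mathbb R\times X$ by the solid cone $C=\{(t,u):t\ge\|u\|\}$. Put*
$$\Phi(x,y)=(-2\langle x,y-x\rangle,\ y-x).$$
*On a nonempty, closed, convex and bounded set $H$, Ekeland's principle [7] gives $x\in H$ with $\|x\|^2-\|y\|^2+\|y-x\|\ge0$ for all $y\in H$. Differentiating along segments yields $-2\langle x,y-x\rangle+\|y-x\|\ge0$, that is, $x\in S^{1a}_H$.*

*However, every nonzero $(\lambda_0,\lambda')\in C^*$ has $\lambda_0>0$. The corresponding linearized operator is $-2\lambda_0\,\mathrm{id}$, which is not pseudomonotone.*

Finally, we return to [1, Theorem 3], whose hypothesis on bounded sets is characterized by Corollary 1 under (A1)–(A4). Its coercivity condition (G1a) involves a convex lower semicontinuous function $\mu:X\to\mathbb R$ for which one of the sets $W_r=\{x\in K:\mu(x)\le r\}$ is nonempty and bounded. The condition holds, in particular, if for some $r$ each $x\in K\setminus W_r$ has a point $z\in K$ with $\mu(z)<\mu(x)$ and $\Phi(x,z)\in-C(x)$.

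The proof in [1] uses the boundedness of all the sets $W_r$, which does not follow in infinite dimensions. In the next statement $K$ may have empty interior.

**Proposition 1.** *Let $K$ be a nonempty closed convex subset of a reflexive Banach space. Theorem 3 of [1] is valid for all problems on $K$ if and only if every unbounded closed convex subset of $K$ contains a half-line.*

*Proof.* Assume the half-line property. If some $W_r$ is unbounded, it contains a half-line with direction $d\neq0$. Then $(d,0)$ is a recession direction of the closed convex set $\{(x,t):x\in K,\ \mu(x)\le t\}$, so every nonempty level set is unbounded. Hence under (G1a) all level sets are bounded, and the proof in [1] applies.

Conversely, let $L\subseteq K$ be closed, convex and unbounded, and contain no half-line. After a translation, $0\in L$. The continuous convex function
$$\mu(x)=\sum_{n\geq1}2^{-n}\operatorname{dist}(x,n^{-1}L)$$
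vanishes only at $0$, so $W_0=\{0\}$. Choose $y_n\in n^{-1}L$ with $\|y_n\|=n$. Then $\mu(y_n)\le n2^{-n}$. By the uniform boundedness principle, $\inf_n\varphi(y_n)=-\infty$ for some $\varphi\in X^*$.

Let $\Phi(x,y)=\varphi(y-x)$ and $C=\mathbb R_+$. This bifunction satisfies the convexity hypothesis of [1], and the problem is solvable on all nonempty bounded closed convex subsets of $K$. For each $x\ne0$, some $z=y_n$ satisfies $\mu(z)<\mu(x)$ and $\Phi(x,z)\le0$, so (G1a) holds with $r=0$. Yet $S^{1a}_K=\emptyset$, since $\varphi$ is unbounded below on $K$. □

The set $L=\{x\in\ell^2:|x_n|\le n\text{ for all }n\}$ shows that the theorem, as stated, fails for $K=\ell^2$. It is valid on every $K$ once $\mu$ is required to have bounded level sets.

## References

[1] E. Allevi, I. V. Konnov and M. Rocco. Existence results for generalized vector equilibrium problems on unbounded sets, *European Journal of Pure and Applied Mathematics*, 6(3), 365–376, 2013.

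[2] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *Journal of Functional Analysis*, 274, 3003–3032, 2018.

[3] C. Bessaga and A. Pełczyński. On bases and unconditional convergence of series in Banach spaces, *Studia Mathematica*, 17, 151–164, 1958.

[4] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems, *Mathematics Student*, 63, 123–145, 1994.

[5] H. Brezis. Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Annales de l'Institut Fourier*, 18, 115–175, 1968.

[6] A. Brunel and L. Sucheston. On B-convex Banach spaces, *Mathematical Systems Theory*, 7, 294–299, 1974.

[7] I. Ekeland. On the variational principle, *Journal of Mathematical Analysis and Applications*, 47, 324–353, 1974.

[8] E. Ernst and M. Théra. A converse to the Lions–Stampacchia theorem, *ESAIM: Control, Optimisation and Calculus of Variations*, 15(4), 810–817, 2009.

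[9] K. Fan. A generalization of Tychonoff's fixed point theorem, *Mathematische Annalen*, 142, 305–310, 1961.

[10] I. V. Konnov and D. A. Dyabilkin. Nonmonotone equilibrium problems: coercivity conditions and weak regularization, *Journal of Global Optimization*, 49(4), 575–587, 2011.

[11] I. V. Konnov and J. C. Yao. Existence of solutions for generalized vector equilibrium problems, *Journal of Mathematical Analysis and Applications*, 233, 328–335, 1999.

[12] C.-K. Li and Y.-T. Poon. The joint essential numerical range of operators: convexity and related results, *Studia Mathematica*, 194, 91–104, 2009.

[13] J.-L. Lions and G. Stampacchia. Variational inequalities, *Communications on Pure and Applied Mathematics*, 20, 493–519, 1967.

[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics*, 17, 533–540, 1965.

[15] J. Saint Raymond. A generalization of Lax–Milgram's theorem, *Le Matematiche*, 52, 149–157, 1997.

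[16] D. Steck. Brezis pseudomonotonicity is strictly weaker than Ky-Fan hemicontinuity, arXiv:1810.03995, 2018.

[17] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives, *Journal of Differential Geometry*, 8, 135–152, 1973.
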